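# Clustering with Bandit Feedback: The Exact Constant for Many Arms in Any Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a hidden partition of $M$ Gaussian arms in $\mathbb R^d$ into $K$ clusters, with error probability at most $\delta$. The optimal number of pulls is known with its exact constant for a fixed instance as $\delta\to0$. When $M$ and $d$ grow, it is known in the worst case and up to constant factors. For each fixed $K$, we obtain the exact instance-dependent constant while $M$, $d$, $\delta$, the centers and the cluster sizes all vary. The answer is $(1-\delta)T_\delta$, where $T_\delta$ is the value of an explicit convex program in $K$ variables. We prove a lower bound that holds in every dimension once the clusters are large. We also give an efficient algorithm that meets it up to an iterated-logarithm correction and an explicit additive term that does not depend on $\delta$. The asymptotic optimality theorem of Yang, Zhong and Tan is recovered as a special case. Another special case gives the sharp constant in the minimax rate of Thuot, Carpentier, Giraud and Verzelen for balanced clusters.

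**Keywords:** clustering, multi-armed bandits, pure exploration, high-dimensional statistics, sequential testing

## 1. Introduction

In clustering with bandit feedback, $M$ arms fall into $K$ unknown groups, and the arms of a group have a common mean vector. An agent pulls arms one at a time and sees noisy copies of their means. It must name the partition with error probability at most $\delta$.

Yang, Zhong and Tan (2024) introduced this problem and identified a hardness parameter $D^*$. Their main theorem states that the stopping time $\tau_\delta$ of their algorithm BOC satisfies
$$\limsup_{\delta\to0}\frac{\mathbb E[\tau_\delta]}{\log(1/\delta)}\le D^*,\tag{1}$$
and they show that no algorithm does better. The instance is held fixed in this limit. Hence (1) omits both the cost of being right about many arms at once and the cost of locating the centers in high dimension. We determine these costs together, with the exact leading constant.

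**Two Motivating Examples.** First, suppose that a retailer sorts a large number $M$ of customer groups into $K$ equal segments from $d$ ratings, at a conventional level such as $\delta=0.05$. If the centers are at mutual distance $\Delta$, then (1) suggests about $2M\log(1/\delta)/\Delta^2$ queries. We show that the correct number is asymptotic to
$$(1-\delta)\,\frac{M\log(M/\delta)}{\Delta^2}\left(1+\sqrt{1+\frac{4dK}{M\log(M/\delta)}}\right).\tag{2}$$
The shape of the configuration also matters. In high dimension, three equally spaced collinear centers need at most half as many queries as an equilateral triangle with the same minimal distance.

Second, suppose that a rare variant is present in $s\ll M$ of $M$ regions, and that neither $s$ nor the two signatures are known. In fixed dimension, the cost is asymptotic to $2(1-\delta)M\log(s/\delta)/\Delta^2$. The logarithm involves the size of the rare cluster rather than $M$. Section 6 states both examples precisely.

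**Main Contributions.**

(i) In Section 4, we define an *effective gap* between two centers and a convex program with value $T_\delta$. We prove that about $(1-\delta)T_\delta$ pulls are necessary. Once the clusters are large, the bound is uniform in the dimension, the centers and $\delta\le1/2$.

(ii) In Section 5, we give the algorithm Projected Bandit Clustering (PBC) and a non-asymptotic upper bound with the same leading term. PBC knows nothing about the centers or the cluster sizes. The bound implies (1).

(iii) In Section 6, we evaluate $T_\delta$ in several cases. In particular, (2) is the exact minimax sample complexity for balanced clusters, which was previously known up to constant factors.

## 2. Literature Review

**Clustering with bandit feedback.** The theorem of Yang et al. (2024) follows the Track-and-Stop approach of Garivier and Kaufmann (2016). Yavas et al. (2025) treat finite alphabets and bound the speed of convergence as $\delta\to0$. Chandran et al. (2026) allow the arms of a cluster to have different distributions. These optimality results hold the instance fixed.

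The closest non-asymptotic result is that of Thuot et al. (2025). For minimal distance $\Delta$ and clusters that are not too unbalanced, they show that the worst-case cost is of order
$$M+\Delta^{-2}\Big[M\log(M/\delta)+\sqrt{dKM\log(M/\delta)}\Big].$$
They allow growing $K$ and sub-Gaussian noise, which we do not. Their bounds do not identify the constant or the dependence on the configuration of the centers. We borrow their plan of first finding one representative per cluster by two-sample tests. Graf et al. (2025) and Thuot et al. (2026) study variants with coordinate queries and with kernels.

**Offline Gaussian mixtures.** With one observation per item and nearly equal cluster sizes, the worst-case threshold for exact recovery is
$$\Delta^2=4\Big(1+\sqrt{1+dK/(M\log M)}\Big)\log M.\tag{3}$$
This is due to Ndaoud (2022) for two symmetric centers and to Chen and Yang (2021) for $K$ centers. Formula (2) is its adaptive counterpart.

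**Sequential testing.** Malloy and Nowak (2014) showed that sequential recovery of an $s$-sparse signal costs order $\log s$ samples per coordinate. The logarithms in our program reflect the same effect. Lower bounds over permuted instances at moderate confidence appear in Simchowitz et al. (2017).

We also use several standard tools: multihypothesis sequential probability ratio tests (Baum and Veeravalli, 1994), exploration followed by verification (Karnin, 2016), cross-fitting (Chernozhukov et al., 2018), and reduction by invariance (Lehmann and Romano, 2005).

## 3. Problem Setup and Preliminaries

**The Model.** Let $2\le K<M$. An instance is a pair $(c,\mathcal U)$. The vector $c\in[K]^M$ uses every label, and the matrix $\mathcal U=[\mu(1),\dots,\mu(K)]\in\mathbb R^{d\times K}$ has distinct columns. A pull of arm $m$ returns an independent sample from $\mathcal N(\mu(c_m),I_d)$. We write $c\sim c'$ if $c$ and $c'$ define the same partition.

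An algorithm knows $M,K,d,\delta$ and may randomize. It is *$\delta$-PAC* if, on every instance, its number of pulls $\tau_\delta$ is almost surely finite and its output is wrong with probability at most $\delta$. Throughout, $0<\delta\le1/2$.

**Congruent Instances.** Two instances are *congruent* if one arises from the other by permuting the arms and applying an isometry of $\mathbb R^d$ to the centers. We study
$$S_\delta(c,\mathcal U):=\inf_{\delta\text{-PAC algorithms}}\ \ \sup_{\text{instances congruent to }(c,\mathcal U)}\mathbb E[\tau_\delta].$$
The supremum rules out algorithms that have one partition and its centers built in and merely check them. The competing algorithms may still be tuned to the cluster sizes and to all pairwise distances.

**Other Notations.** Cluster $k$ has $n(k)$ arms, $n_{\min}=\min_kn(k)$, and
$$L:=\log(n_{\min}/\delta).$$
For $k\ne k'$ let $\Delta(k,k')=\|\mu(k)-\mu(k')\|$, with extreme values $\Delta_{\min}$ and $\Delta_{\max}$. Let $V=\{a\in\mathbb R^K:\sum_ja_j=0\}$.

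For $w\in(0,\infty)^K$ we write $|w|=\sum_kw(k)$ and $W=\operatorname{diag}(w)$. Inequalities between vectors are coordinatewise, and $\mathbf 1$ is the all-ones vector. Matrix norms are operator norms, all projections are orthogonal, and $\log_+=\max(\log,0)$.

The notation $O(\cdot)$ hides absolute constants. Unless stated otherwise, $C$ denotes a constant that depends only on $K$ and an accuracy $\varepsilon$, and it may change from line to line.

## 4. Lower Bound

Suppose that cluster $j$ has been sampled $w(j)$ times in total. In high dimension, the directions between the centers are then only partly known. The next definition measures the part of a gap that remains usable.

**Definition 1.** For $a,v\in V$ let
$$\|a\|_w^2:=\|\mathcal Ua\|^2+d\sum_{j=1}^K\frac{a_j^2}{w(j)},\qquad \Delta_w(v):=\max_{a\in V\setminus\{0\}}\frac{\langle\mathcal Uv,\mathcal Ua\rangle}{\|a\|_w}.$$
The *effective gap* between clusters $k$ and $k'$ is $\Delta_w(k,k'):=\Delta_w(e_k-e_{k'})$. We set
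$$T_\delta:=\min\left\{|w|:\ \Delta_w(k,k')^2\ge2\left(\frac{n(k)}{w(k)}+\frac1{w(k')}\right)\log\frac{n(k')}{\delta}\ \text{ for all }k\ne k'\right\}.\tag{4}$$

Lemma 14 shows that $\Delta_w(k,k')$ is close to the length of the projection of $\mu(k)-\mu(k')$ onto the span of the differences of the empirical centers. The constraint in (4) asks that an arm of cluster $k$, pulled $w(k)/n(k)$ times, can be told apart from cluster $k'$ at level $\delta/n(k')$.

**Lemma 2.**

(a) The map $w\mapsto\Delta_w(v)^2$ is concave and nondecreasing, so (4) is a convex program. Also, $\Delta_{\lambda w}(v)^2\ge\lambda\Delta_w(v)^2$ for $0<\lambda\le1$.

(b) For $v\neq0$, with $s=d\sum_jv_j^2/w(j)$,
$$\|\mathcal Uv\|^2-s\le\frac{\|\mathcal Uv\|^4}{\|\mathcal Uv\|^2+s}\le\Delta_w(v)^2\le\|\mathcal Uv\|^2.$$

(c) If $\delta'\le\delta$, then $T_\delta\le T_{\delta'}\le\big(1+\log(\delta/\delta')/L\big)T_\delta$.

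(d) We have
$$T_\delta\ge\max\Big\{\frac{2n_{\min}L}{\Delta_{\min}^2},\ \frac{2ML}{\Delta_{\max}^2},\ \frac{\sqrt{2n_{\min}Ld}}{\Delta_{\min}\Delta_{\max}}\Big\}.$$

The hardness parameter of Yang et al. (2024) is defined by
$$\frac1{D^*}=\frac12\sup_\lambda\ \inf_{(c',\mathcal U'):\,c'\not\sim c}\ \sum_m\lambda_m\|\mu(c_m)-\mu'(c'_m)\|^2,$$
where $\lambda$ ranges over probability vectors on $[M]$. It is the limit of $T_\delta/\log(1/\delta)$ as $\delta\to0$, by the next result.

**Proposition 3.** For every instance,
$$D^*=2\min_{|w|=1}\max_{k\ne k'}\left(\frac{n(k)}{w(k)}+\frac1{w(k')}\right)\Delta(k,k')^{-2},\tag{5}$$
and
$$D^*L\le T_\delta\le D^*\big(\log(M/\delta)+d/2\big).$$

**Remark 4.** Yang et al. (2024, Section 4) state (5) with the maximum restricted to $n(k)>1$. The two expressions agree when at most one cluster is a singleton. Otherwise the extra pairs can matter.

For example, take $d=1$, $c=[1,1,2,3]$ and centers $100,0,1$. The alternatives with arm means $(100,100+x,\frac12,\frac12)$, $x\to0$, give $D^*\ge8$, while the restricted expression is below $0.01$. We therefore prove (5) directly.

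Both of our main bounds are stated under the condition
$$n_{\min}\ge C\qquad\text{or}\qquad\log(1/\delta)\ge CM(d+\log M).\tag{$\mathrm H_C$}$$
The first alternative is the many-arm regime. The second contains the regime of (1).

**Theorem 5.** For every $K$ and $\varepsilon\in(0,1)$ there is a constant $C$ such that $(\mathrm H_C)$ implies
$$S_\delta(c,\mathcal U)\ge(1-\varepsilon)(1-\delta)\,T_\delta-1.$$

The proofs for this section are in Appendix B. The main step for Theorem 5 makes the algorithm invariant under isometries. It then sees an arm only through two quantities: the projection of the arm's empirical mean onto the affine hull of the empirical centers, and the distance to that hull. The projection yields the effective gap. The distance carries a negligible amount of information, whatever the dimension.

## 5. Algorithm: Projected Bandit Clustering

PBC has an accuracy parameter $\varepsilon\in(0,\varepsilon_0]$, where $\varepsilon_0\le1/100$ is a small absolute constant. Put
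$$\eta=(\varepsilon/K)^4,\qquad q=\lceil8K/(\varepsilon\eta^2)\rceil,\qquad F=\lceil1/\varepsilon\rceil,\qquad\sigma=\sqrt d+\sqrt{2\log(M/\varepsilon)}.$$
The algorithm calls two procedures, Joint and Armwise. A call either outputs a partition, which stops PBC, or is *abandoned*. Every call uses fresh samples. A call with first argument $t$ is abandoned rather than exceed $2t$ pulls.

> **Algorithm 1: PBC**
>
> 0. With probability $(1-\varepsilon)\delta$, output an arbitrary partition at once.
> 1. For epochs $r=1,2,\dots$, set $t_r=2^rM$ and $\delta_r=\varepsilon\delta/(4r^2)$.
>    - If $\log(1/\delta)\ge\sigma^2M/\varepsilon^4$, call Joint$(t_r,\delta_r)$.
>    - Otherwise call Joint$(\varepsilon t_r,\delta_r)$ and then Armwise$(t_r,\delta_r)$.

Step 0 only serves to gain the factor $1-\delta$. The call Joint$(\varepsilon t_r,\delta_r)$ only serves to ensure termination on all instances.

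### 5.1 Two Subroutines

The first subroutine labels one arm, given reference points $z(1),\dots,z(K)$ and thresholds $h(k,k')>0$.

> **Label$(z,h)$.** Read samples $X_1,X_2,\dots$ of the arm. For $k\ne k'$, with $u=z(k)-z(k')$, maintain
> $$\Gamma_j(k,k')=\sum_{i\le j}\Big(\langle u,X_i-z(k')\rangle-(\tfrac12+\eta)\|u\|^2\Big).$$
> At the first $j$ for which some $k$ satisfies $\Gamma_j(k,k')\ge h(k,k')$ for all $k'\ne k$, return $k$.

**Proposition 6.** Suppose that the $z(k)$ are distinct, lie in the range of a projection $P$, and satisfy $\|P\mu(k)-z(k)\|\le\eta\|z(k)-z(k')\|$ for all $k\ne k'$.

(a) An arm of cluster $k'$ receives the label $k\ne k'$ with probability at most $e^{-h(k,k')}$.

(b) Let $\nu$ be the number of samples read for an arm of cluster $k$. For every integer $N$ with
$$N\ge\max_{k'\ne k}\frac{2h(k,k')}{(1-6\eta)\|z(k)-z(k')\|^2},$$
we have
$$\mathbb E(\nu-N)_+\le\sum_{k'\ne k}\frac2{\eta^2\|z(k)-z(k')\|^2}.$$

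The second subroutine finds representatives and estimates the cluster sizes.

> **Census$(t)$.** For $i=1,2,\dots$, as long as $b_i=\lfloor\varepsilon t/(2i^22^i)\rfloor\ge1$:
>
> 1. Draw $2^i$ arms uniformly with replacement, and pull each draw $b_i$ times.
> 2. Let $x_i=\log(8^i/\varepsilon)$. Two draws are *separated* if their empirical means satisfy $\frac{b_i}2\|\bar X-\bar X'\|^2>d+2\sqrt{dx_i}+2x_i$.
> 3. Check whether the draws form $K$ classes, each of at least $q$ draws, such that two draws are separated exactly when their classes differ. If so, return one arm $m_k$ from each class $k$ and the estimate $\hat n(k)=\lceil M2^{-i}\cdot\text{size of class }k\rceil$.
>
> If no scale $i$ succeeds, abandon the call.

The budget that Census needs is governed by
$$R:=M+\frac M{n_{\min}}\log^3\!\Big(\frac M{n_{\min}}\Big)\Big(1+\frac{\sqrt d}{\Delta_{\min}^2}\Big).\tag{6}$$

**Proposition 7.** Census$(t)$ uses at most $\varepsilon t$ pulls. If $n_{\min}\ge C$ and $t\ge CR$, then with probability at least $1-3\varepsilon$ it returns one arm from each cluster and, after relabeling, $|\hat n(k)-n(k)|\le3\eta n(k)$ for all $k$.

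### 5.2 Sampling Rule

In (4), the same $w(k)$ samples both locate the center of cluster $k$ and label its arms. Armwise achieves this double use by cross-fitting: each arm is tested in a subspace computed from the samples of other arms.

> **Algorithm 2: Armwise$(t,\delta')$.** Let $b=\lceil\varepsilon t/K\rceil$.
>
> 1. Run Census$(t)$. Pull each representative $3b$ times, forming three independent $d\times K$ matrices $Y,Y',Y''$ of $b$-sample means.
> 2. Let $\hat G$ be the positive part of the quadratic form $Y^\top Y-(d/b)I$ restricted to $V$. Define $\hat\Delta_w$ as in Definition 1, with $a^\top\hat Ga'$ in place of $\langle\mathcal Ua,\mathcal Ua'\rangle$. Let $w$ solve (4) for $\hat\Delta_w,\hat n,\delta'$, under the extra constraints $w\ge b\mathbf 1$ and $|w|\le t$. Abandon if this is infeasible.
> 3. Let $P_0$ project onto $YV$. Give each arm a *provisional label* by running Label on fresh samples, with $z(k)=P_0Y'(k)$ and $h(k,k')=\log(1/\eta)+\log_+(\hat n(k')/\hat n(k))$.
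> 4. Spread each provisional class as evenly as possible over $F$ folds. Pull each arm with provisional label $k$ afresh $N(k)=\lceil(1+10\varepsilon)w(k)/\hat n(k)\rceil$ times. Let $Y_f(k)$ average these samples over the arms with label $k$ outside fold $f$, and abandon if there are no such arms. Let $P_f$ project onto $Y_fV$, and put $z_f(k)=P_fY''(k)$.
> 5. Let $\rho'=\big(\sqrt K+\sqrt{2\log(2KF/\delta')}\big)/\sqrt b$. Abandon unless $\eta\|z_f(k)-z_f(k')\|\ge\rho'$ for all $f$ and all $k\ne k'$.
> 6. Give each arm of fold $f$ a *final label* by Label$(z_f,h)$, with $h(k,k')=\log(6K^2\hat n(k')/\delta')$. Label first reads the arm's samples from Step 4, and pulls the arm only when these run out.
> 7. Output the final labels if each label $k$ is used between $1$ and $2\hat n(k)$ times. Otherwise abandon.

### 5.3 Stopping Rule

Steps 5 and 7 keep the error probability of Armwise below $\delta'$ even when Census or the plan is wrong. When $\delta$ is extremely small, PBC tests all arms jointly instead. The joint test is a batch version of the stopping rule of BOC.

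> **Algorithm 3: Joint$(t,\delta')$.** Let $\rho=2\sigma\sqrt{M/\varepsilon}$.
>
> 1. Pull each arm $\lceil\varepsilon t/M\rceil$ times. Choose $K$ empirical means as centers $\hat\mu(k)$, each as far as possible from the nearest one already chosen (Gonzalez, 1985). Assign every arm to its nearest center. Denote the resulting partition, sizes and distances by $\hat c,\hat n,\hat\Delta$.
> 2. Minimize $|w|$ subject to
> $$\hat\Delta(k,k')^2\ge\big(\rho+\sqrt{2\log(1/\delta')}\big)^2\Big(\frac{\hat n(k)}{w(k)}+\frac1{w(k')}\Big)\quad\text{for all }k\ne k'.$$
> Abandon if $|w|>t$.
> 3. Pull arm $m$ afresh $N_m=\lceil w(\hat c_m)/\hat n(\hat c_m)\rceil$ times, with empirical mean $\bar X_m$. Output $\hat c$ if $\sum_mN_m\|\bar X_m-\hat\mu(\hat c_m)\|^2\le\rho^2$. Otherwise abandon.

**Proposition 8.** PBC is $\delta$-PAC for all $M,K,d,\delta$, with no condition on the instance.

Each call solves one convex program, which can be written with $O(K^3)$ variables. The remaining work is linear algebra and pairwise comparisons of empirical means.

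### 5.4 Sample Complexity Analysis

Let $\ell:=\log\log\big(16+(T_\delta+R)/M\big)$. Our main result is the following. The proofs for this section are in Appendix C.

**Theorem 9.** There is an absolute constant $A$ with the following property. For every $K$ and $\varepsilon\le\varepsilon_0$ there is a constant $C$ such that, under $(\mathrm H_C)$, PBC satisfies
$$\mathbb E[\tau_\delta]\le\Big(1+A\varepsilon+\frac{3\ell}L\Big)(1-\delta)\,T_\delta+CR.$$

Congruent instances have the same $T_\delta$ and $R$. Hence Theorems 5 and 9 give the following.

**Corollary 10.** Fix $K$, and consider any sequence of instances, dimensions and confidence levels such that

- $n_{\min}\to\infty$, or $\log(1/\delta)/(M(d+\log M))\to\infty$; and
- $R=o(T_\delta)$ and $\ell=o(L)$.

Then
$$S_\delta(c,\mathcal U)=(1+o(1))(1-\delta)\,T_\delta,$$
and PBC attains this when $\varepsilon\to0$ slowly enough.

To recover (1), let $\varepsilon=\varepsilon(\delta)\to0$ so slowly that $C\le\sqrt{\log(1/\delta)}$ for small $\delta$. On any fixed instance, $(\mathrm H_C)$ eventually holds and $CR=o(\log(1/\delta))$. Theorem 9 and Proposition 3 then give (1) for PBC.

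The second condition of Corollary 10 is mild when $M\to\infty$ and $M/n_{\min}$ is bounded. By Lemma 2(d), we then have $R=o(T_\delta)$ as soon as $T_\delta/M\to\infty$ and either $d=o(M^2L^2)$ or $\Delta_{\max}/\Delta_{\min}=o(\sqrt{ML})$. The requirement $\ell=o(L)$ only asks that the number of pulls per arm be at most $\exp((M/\delta)^{o(1)})$.

## 6. Examples

In this section $K$ is fixed and $M\to\infty$.

### 6.1 Balanced Clusters: The Sharp Minimax Constant

Let every cluster have $M/K$ arms, and define
$$T^\circ=\frac{(M+K)L}{\Delta^2}\left(1+\sqrt{1+\frac{4dK}{(M+K)L}}\right).$$

**Corollary 11.** Let $d,\Delta,\delta$ vary with $M$ so that $T^\circ/M\to\infty$ and $\log\log(T^\circ/M)=o(L)$. Consider the balanced instances with $\Delta_{\min}\ge\Delta$. The least worst-case expected cost of a $\delta$-PAC algorithm on these instances is $(1+o(1))(1-\delta)T^\circ$, which is asymptotic to (2).

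*Proof.* Let $w=\omega\mathbf 1$. Lemma 2(b) gives $\Delta_w(k,k')^2\ge\Delta^4/(\Delta^2+2d/\omega)$. The right side equals $2L(M/K+1)/\omega$ at $\omega=T^\circ/K$, so $T_\delta\le T^\circ$. Also $R\le C(M+\sqrt d/\Delta^2)=o(T^\circ)$. Theorem 9 gives the upper bound.

If $d\ge K-1$, take a regular simplex with edge $\Delta$. By convexity and symmetry, a constant $w$ is optimal in (4). Since $\|\mathcal Ua\|^2=\Delta^2\|a\|^2/2$ on $V$, the bound on $\Delta_w$ above is an equality. Hence $T_\delta=T^\circ$.

If $d<K-1$, take collinear centers with spacing $\Delta$. Then $T_\delta\ge2ML/\Delta^2=(1-o(1))T^\circ$. In both cases Theorem 5 gives the lower bound. ∎

Suppose that $\delta\to0$ with $\log(1/\delta)=o(\log M)$. Comparing (2) with (3) shows that adaptivity improves on uniform sampling by a factor $4$ when $d\ll M\log M$, and by a factor $2$ when $d\gg M\log M$.

### 6.2 Dependence on the Shape and on the Cluster Sizes

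**Collinear centers.** Put $B=\min_x\sum_jw(j)\|\mu(j)-x\|^2$. For collinear centers, the minimum of $\sum_ja_j^2/w(j)$ over $a\in V$ with $\|\mathcal Ua\|=1$ is $1/B$. Therefore
$$\Delta_w(k,k')^2=\Delta(k,k')^2\,\frac B{B+d}.$$
Take balanced clusters, spacing $\Delta$ and $w=\omega\mathbf 1$, so that $B=\omega\Delta^2K(K^2-1)/12$. When $d\gg ML$, this gives
$$T_\delta\le(1+o(1))\,\Delta^{-2}\sqrt{24dML/(K^2-1)}.$$
This bound is smaller than $T^\circ$ by the factor $\sqrt{K(K^2-1)/6}$. Yet the line and the simplex have the same $\Delta_{\min}$, and both have $D^*\sim2M/\Delta^2$.

**A rare cluster.** Fix $d$ and two centers at distance $\Delta$. Let the sizes be $M-s$ and $s$, where $\log^3M\le s=o(M)$. An allocation of the form $w=\big((2+o(1))ML/\Delta^2,\ \sqrt{sM}\,L\big)$ is feasible in (4), and Lemma 2(d) gives a matching lower bound. Since $R/M$ is bounded, Corollary 10 yields
$$S_\delta\sim2(1-\delta)M\log(s/\delta)/\Delta^2.$$

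## 7. Conclusion

One convex program gives the exact first-order cost of clustering with bandit feedback in two regimes: as $\delta\to0$, and at any confidence level when the clusters are large and the conditions of Corollary 10 hold.

Three questions remain open. First, our constants depend on $K$, so the results do not cover rapidly growing $K$. Second, we do not claim that the remainder $R$ is optimal. It can dominate when a cluster is very rare, or when a few pulls per arm suffice. Third, clusters of bounded size are covered only when $\log(1/\delta)$ is large compared with $M(d+\log M)$.

## Appendix A. Auxiliary Lemmas

We write $\chi^2_p(\lambda)$ for the chi-square law with $p$ degrees of freedom and noncentrality $\lambda$.

**Lemma 12** (Laurent and Massart, 2000, Lemma 1; Birgé, 2001, Lemma 8.1). For $x>0$, each of the events
$$\chi_p^2(0)>p+2\sqrt{px}+2x,\qquad\chi^2_p(\lambda)\le p+\lambda-2\sqrt{(p+2\lambda)x}$$
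has probability at most $e^{-x}$. In particular, $\|\mathcal N(0,I_p)\|\le\sqrt p+\sqrt{2x}$ with probability at least $1-e^{-x}$.

**Lemma 13.** If $0\le\lambda\le p$ and $\lambda'\ge0$, then $\mathrm{KL}(\chi_p^2(\lambda)\,\|\,\chi_p^2(\lambda'))\le(\lambda-\lambda')^2/p$.

*Proof.* Let $f_s$ be the equal mixture of $\mathcal N(\pm\sqrt s,1)$. The sum of the squares of $p$ independent draws from $f_{\lambda/p}$ has law $\chi^2_p(\lambda)$. By data processing, it suffices to show that $\mathrm{KL}(f_s\|f_{s'})\le(s-s')^2$ for $s\le1$.

Up to a term free of $s$, we have $\log f_s(x)=-s/2+H(sx^2)$, where
$$H(y)=\log\cosh\sqrt y=\sum_{j\ge1}\log\Big(1+\frac y{(j-1/2)^2\pi^2}\Big).$$
The series shows that $H''(y)\ge H''(0)=-1/6$ for $y\ge0$. The score $\partial_s\log f_s$ has mean zero under $f_s$. Taylor's formula therefore gives
$$\mathrm{KL}(f_s\|f_{s'})\le\frac{(s-s')^2}{12}\,\mathbb E_s[x^4]=\frac{3+6s+s^2}{12}(s-s')^2\le(s-s')^2.\qquad∎$$

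For the next lemma, let $\mathcal U$ be any $d\times K$ matrix, and let $Q$ project onto $\mathcal UV$. Let $Z$ be a $d\times K$ matrix of independent standard Gaussians. For $\gamma\ge1$ define
$$\mathcal E_\gamma=\big\{\|QZ\|\le\gamma,\ \ \|Z^\top Z-dI\|\le\gamma\sqrt d\big\}.$$
The expected squared Frobenius norms of these two matrices are at most $K^2$ and $2dK^2$. Hence $\Pr(\mathcal E_\gamma)\ge1-3K^2/\gamma^2$.

**Lemma 14.** Let $b>0$, $\eta\in(0,1)$ and $\kappa\ge1$. There is a constant $C=C(\gamma,\eta,\kappa)$ such that the following hold on $\mathcal E_\gamma$, for all $v\in V$ with $\|v\|\le2$.

(a) If $w\ge b\mathbf 1$, $Y=\mathcal U+ZW^{-1/2}$, and $P$ projects onto $YV$, then
$$\big|\,\|P\mathcal Uv\|-\Delta_w(v)\big|\le\eta\Delta_w(v)+C/\sqrt b.$$

(b) If $Y=\mathcal U+Z/\sqrt b$ and $\hat\Delta_w$ is defined as in Armwise, then for all $w\in[b,\kappa b]^K$,
$$|\hat\Delta_w(v)-\Delta_w(v)|\le\eta\Delta_w(v)+C/\sqrt b.$$

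*Proof.* Both estimates have the form $\max_{a\in V}\alpha(a)/\sqrt{\beta(a)}$. In (a), $\alpha(a)=\langle\mathcal Uv,Ya\rangle$ and $\beta(a)=\|Ya\|^2$. In (b), $\alpha(a)=v^\top\hat Ga$ and $\beta(a)=a^\top\hat Ga$. We claim that in both cases
$$\big|\beta(a)-\|a\|_w^2\big|\le\frac C{\sqrt d}\|a\|_w^2,\qquad|\alpha(a)-\langle\mathcal Uv,\mathcal Ua\rangle|\le C\Big(\frac{\|\mathcal Uv\|}{\sqrt d}+\frac1{\sqrt b}\Big)\|a\|_w,\tag{7}$$
where in (b) the term $d\sum_ja_j^2/w(j)$ of Definition 1 is included in $\beta(a)$.

For (a), put $\tilde a=W^{-1/2}a$, so that $\|\tilde a\|\le\|a\|_w/\sqrt d$. The two errors are at most $2\gamma\|\mathcal Ua\|\|\tilde a\|+\gamma\sqrt d\|\tilde a\|^2$ and $\gamma\|\mathcal Uv\|\|\tilde a\|$. This gives (7).

For (b), on $V$ we have
$$\|Ya\|^2-\frac db\|a\|^2\ge\|\mathcal Ua\|^2-\frac{2\gamma\|\mathcal Ua\|\|a\|}{\sqrt b}-\frac{\gamma\sqrt d}b\|a\|^2\ge-\frac{\gamma^2+\gamma\sqrt d}b\|a\|^2.$$
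So taking the positive part changes the form by at most $2\gamma^2\sqrt d/b$ in norm. Hence, for $a,a'\in V$,
$$|a^\top\hat Ga'-\langle\mathcal Ua,\mathcal Ua'\rangle|\le\frac\gamma{\sqrt b}\big(\|\mathcal Ua\|\|a'\|+\|\mathcal Ua'\|\|a\|\big)+\frac{3\gamma^2\sqrt d}b\|a\|\|a'\|.\tag{8}$$
Now (7) follows from $\|a\|\le\sqrt{\kappa b/d}\,\|a\|_w$.

By Lemma 2(b), $\|\mathcal Uv\|/\sqrt d\le\Delta_w(v)/\sqrt d+2/\sqrt b$. Thus (7) proves both assertions when $d$ exceeds some $d_0(\gamma,\eta,\kappa)$.

For $d\le d_0$, we show that every quantity involved is within $C/\sqrt b$ of $\|\mathcal Uv\|$. For $\Delta_w(v)$ this is Lemma 2(b). In (a) it follows from $\|\mathcal Uv-P\mathcal Uv\|\le\|\mathcal Uv-Yv\|\le C/\sqrt b$. In (b), inequality (8) places $\sqrt{v^\top\hat Gv}$ within $C/\sqrt b$ of $\|\mathcal Uv\|$. Lemma 2(b), applied to the positive semidefinite form $\hat G$, places $\hat\Delta_w(v)$ within $C/\sqrt b$ of $\sqrt{v^\top\hat Gv}$. ∎

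**Lemma 15.** Let $\lambda_m\ge0$ and $w(k)=\sum_{m:c_m=k}\lambda_m$. With the convention $0/0=0$,
$$\inf_{(c',\mathcal U'):\,c'\not\sim c}\sum_m\lambda_m\|\mu(c_m)-\mu'(c'_m)\|^2=\min_{m,\ k'\ne c_m}\frac{\lambda_mw(k')}{\lambda_m+w(k')}\Delta(c_m,k')^2.$$
This holds whether or not $\mathcal U'$ may have repeated columns.

*Proof.* Let $j(k)$ index a column of $\mathcal U'$ nearest to $\mu(k)$. If $j(k)=j(k')$ for some $k\ne k'$, take any arm $m$ of cluster $k$. Otherwise $j$ is a bijection, so some arm $m$ has $c'_m=j(k')$ with $k'\ne c_m$.

In both cases put $x=\mu'(j(k'))$. Arm $m$ and cluster $k'$ together contribute at least
$$\lambda_m\|\mu(c_m)-x\|^2+w(k')\|\mu(k')-x\|^2.$$
Minimizing over $x$ gives the inequality "$\ge$".

Conversely, move arm $m$ and all of cluster $k'$ to the minimizing $x$. If $m$ was a singleton, restore $K$ clusters by splitting one arm off an original cluster of size at least two, which exists since $M>K$. An arbitrarily small perturbation makes the centers distinct, and the new partition differs from $c$. ∎

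## Appendix B. Proofs of Section 4

### B.1 Proof of Lemma 2

(a) We have $\Delta_w(v)^2=\max_{a\in V}\{2\langle\mathcal Uv,\mathcal Ua\rangle-\|a\|_w^2\}$. The maximand is jointly concave in $(a,w)$ and nondecreasing in $w$. The last claim follows from $\|a\|_{\lambda w}^2\le\|a\|_w^2/\lambda$.

(b) Take $a=v$ for the lower bound, and use the Cauchy–Schwarz inequality for the upper bound.

(c) The first inequality is immediate. For the second, multiply an optimal $w$ by the stated factor and use monotonicity.

(d) For an optimal $w$ we have $w(k)\ge2n(k)L/\Delta_w(k,k')^2$. With (b), this gives the first two bounds. For $a\in V$,
$$\|\mathcal Ua\|\le\Delta_{\max}\sum_j|a_j|\le\Delta_{\max}\sqrt{T_\delta/d}\ \|a\|_w.$$
So a closest pair has $\Delta_w(k,k')^2\le\Delta_{\min}^2\Delta_{\max}^2T_\delta/d$, which gives the third bound. ∎

### B.2 Proof of Proposition 3

For given totals $w$, the expression in Lemma 15 is largest when $\lambda$ is constant on each cluster. This gives (5).

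By homogeneity, $D^*x$ is the least $|w|$ such that $\Delta(k,k')^2\ge2x\big(n(k)/w(k)+1/w(k')\big)$ for all $k\neq k'$. Both bounds on $T_\delta$ now follow, because Lemma 2(b) gives
$$\Delta(k,k')^2-d\Big(\frac{n(k)}{w(k)}+\frac1{w(k')}\Big)\le\Delta_w(k,k')^2\le\Delta(k,k')^2.\qquad∎$$

### B.3 Proof of Theorem 5

Yang et al. (2024, Section 4) prove by change of measure that every $\delta$-PAC algorithm has $\mathbb E[\tau_\delta]\ge d_{\rm KL}(\delta,1-\delta)D^*$, where $d_{\rm KL}$ is the binary relative entropy. Moreover, $d_{\rm KL}(\delta,1-\delta)\sim\log(1/\delta)$ as $\delta\to0$. Under the second alternative of $(\mathrm H_C)$, the theorem follows from this and Proposition 3.

We now assume that $n_{\min}$ is large and that $\varepsilon\le1/10$, and we write $T=T_\delta$. The proof has four steps.

**Step 1 (Symmetrize the algorithm).** Given a $\delta$-PAC algorithm, build a new one as follows. Relabel the arms by a uniform random permutation, and draw a Haar orthogonal matrix $\Omega$. Pull the first arm once and call the result $X_0$. Then run the given algorithm, reporting each observation $X$ to it as $\Omega(X-X_0)$.

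Conditionally on these choices, the given algorithm faces a congruent instance. So the new algorithm is $\delta$-PAC, and its expected cost exceeds the supremum in the definition of $S_\delta$ by at most $1$. It treats the arms symmetrically. Also, the law of its pulls and output does not change when one isometry is applied to all observations.

Let $\tau$ be its stopping time. We will show that
$$\Pr\big(\tau\le(1-5\varepsilon)T,\ \text{the output is correct}\big)\le\varepsilon.\tag{9}$$
This gives $\mathbb E\tau\ge(1-5\varepsilon)(1-\delta-\varepsilon)T\ge(1-7\varepsilon)(1-\delta)T$, which is the theorem after rescaling $\varepsilon$.

**Step 2 (Find an undersampled arm).** Let $b=\varepsilon T/K$. Consider the vectors $w$ whose coordinates are positive multiples of $b$ and which satisfy $|w|\le(1-4\varepsilon)T$. There are at most $(K/\varepsilon)^K$ of them. Let $\mathcal A_w$ be the event that the output is correct and each cluster $j$ is pulled at most $w(j)$ times. These events cover the event in (9). It therefore suffices to show that $\Pr(\mathcal A_w)\to0$ uniformly as $n_{\min}\to\infty$.

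Fix $w$. The vector $w/(1-3\varepsilon)$ has total less than $T$, so it violates the constraint in (4) for some pair $(k,k')$. Put
$$L'=\log\frac{n(k')}\delta,\qquad N=(1+\varepsilon)\frac{w(k)}{n(k)},\qquad v=e_k-e_{k'}.$$
If $n_{\min}\ge K/\varepsilon^2$, then $1/w(k')\le\varepsilon n(k)/w(k)$. Using monotonicity of $\Delta_w$, we obtain
$$N\Delta_w(v)^2\le2(1-3\varepsilon)(1+\varepsilon)^2L'\le2(1-\varepsilon)L',\qquad\frac Nb\le\frac{2K}{\varepsilon n_{\min}}.\tag{10}$$

On $\mathcal A_w$, at least a fraction $\varepsilon/2$ of the arms of cluster $k$ are pulled at most $N$ times. For an arm $m$ of cluster $k$, let $\mathcal B$ be the event that

- the output is $c$;
- arm $m$ is pulled at most $N$ times; and
- for each $j$, the arms of cluster $j$ other than $m$ are pulled at most $w(j)$ times in total.

By averaging, we can fix $m$ so that $\Pr(\mathcal B)\ge(\varepsilon/2)\Pr(\mathcal A_w)$.

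Let $\Pr'$ refer to the instance in which $m$ is moved to cluster $k'$. In that instance, moving any one arm of cluster $k'$ to cluster $k$ gives $n(k')+1$ distinct wrong partitions. One of them is $c$, and by symmetry they are equally likely outputs. Hence
$$\Pr{}'(\mathcal B)\le\frac\delta{n(k')+1}\le e^{-L'}.\tag{11}$$

**Step 3 (Reduce to an invariant test).** Let $Y=\mathcal U+ZW^{-1/2}$. Independently, let $X\sim\mathcal N(\mu(k),I/N)$ under $\Pr$, and $X\sim\mathcal N(\mu(k'),I/N)$ under $\Pr'$.

From the column $Y(j)$ we can generate $\lfloor w(j)\rfloor$ independent samples of cluster $j$. To do so, add to it centered Gaussian vectors with joint covariance $(I-\mathbf 1\mathbf 1^\top/w(j))\otimes I_d$. In the same way, $X$ generates $\lfloor N\rfloor$ samples of arm $m$. These samples and the algorithm's internal randomness determine whether $\mathcal B$ occurs.

Let $\varphi(Y,X)$ be the resulting conditional probability of $\mathcal B$. It is the same function under both laws. The added noise is orthogonally invariant, so Step 1 shows that $\varphi$ is unchanged when one isometry is applied to $X$ and to all columns of $Y$.

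Suppose that $d\ge2K$. Let $\mathcal H$ be the affine hull of the columns of $Y$, whose codimension is $p\ge d/2$. By considering the isometries that fix $\mathcal H$ pointwise, we see that $\varphi(Y,\cdot)$ depends only on the projection of $X$ onto $\mathcal H$ and on $N\operatorname{dist}(X,\mathcal H)^2$.

Given $Y$, these two statistics are independent. The first is Gaussian, and its means under the two laws differ by $P\mathcal Uv$, where $P$ projects onto $YV$. The second has law $\chi^2_p(Ns_k^2)$ or $\chi^2_p(Ns_{k'}^2)$, where $s_j=\operatorname{dist}(\mu(j),\mathcal H)$. Let $\Lambda_1$ and $\Lambda_2$ be the corresponding conditional log-likelihood ratios of $\Pr$ to $\Pr'$.

If $d<2K$, we use $X$ itself as the statistic, and set $P=I$ and $\Lambda_2=0$.

**Step 4 (Bound the likelihood ratio).** Fix $\gamma$, and condition on a value of $Y$ for which $\mathcal E_\gamma$ holds. In this step $C$ may also depend on $\gamma$. The notation $o(1)$ refers to $n_{\min}\to\infty$, uniformly in everything except $K,\varepsilon,\gamma$. Note that $L'\ge\log n_{\min}$.

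Lemma 14(a), or Lemma 2(b) if $d<2K$, gives
$$\|P\mathcal Uv\|\le(1+\varepsilon/8)\Delta_w(v)+C/\sqrt b.$$
By (10), $J:=N\|P\mathcal Uv\|^2/2\le(1-\varepsilon/2)L'$ for large $n_{\min}$. Since $\Lambda_1\sim\mathcal N(J,2J)$ under $\Pr$, Chebyshev's inequality gives
$$\Pr\big(\Lambda_1>(1-\varepsilon/4)L'\mid Y\big)\le\frac{32}{\varepsilon^2L'}=o(1).$$

To handle $\Lambda_2$ when $d\ge 2K$, let $\xi_j=Y(j)-\mu(j)$. Then $s_j=\|(I-P)\xi_j\|$, and $(I-P)(\xi_k-\xi_{k'})=-(I-P)\mathcal Uv$. Therefore
$$s_k^2-s_{k'}^2=\langle P\mathcal Uv-\mathcal Uv,\ \xi_k+\xi_{k'}\rangle.$$
On $\mathcal E_\gamma$ we have $\|\xi_j\|\le C\sqrt{d/b}$ and $|\langle\mathcal Uv,\xi_j\rangle|\le\gamma\|\mathcal Uv\|/\sqrt b$. Also $\|\mathcal Uv\|\le\Delta_w(v)+\sqrt{2d/b}$. Hence
$$|s_k^2-s_{k'}^2|\le C\sqrt{d/b}\,\big(\Delta_w(v)+b^{-1/2}\big),$$
and $Ns_k^2\le Cd/n_{\min}\le p$ for large $n_{\min}$. Lemma 13 and (10) now give
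$$\mathbb E[\Lambda_2\mid Y]\le C\,\frac Nb\Big(N\Delta_w(v)^2+\frac Nb\Big)=o(1)L'.$$
The negative part of a log-likelihood ratio has mean at most $1$. So Markov's inequality gives $\Pr(\Lambda_2>\varepsilon L'/8\mid Y)=o(1)$.

Change measure on the event $\{\Lambda_1+\Lambda_2\le(1-\varepsilon/8)L'\}$. Then integrate over $Y$, which has the same distribution under both laws. With (11), we get
$$\Pr(\mathcal B)\le\frac{3K^2}{\gamma^2}+e^{(1-\varepsilon/8)L'}\Pr{}'(\mathcal B)+o(1)\le\frac{3K^2}{\gamma^2}+e^{-\varepsilon L'/8}+o(1).$$
Choosing first $\gamma$ and then $n_{\min}$ large proves (9). ∎

## Appendix C. Proofs of Section 5

### C.1 Proof of Proposition 6

The increments of $\Gamma_j(k,k')$ are independent Gaussians with variance $\|u\|^2$. Since $Pu=u$, their mean is at most $-\|u\|^2/2$ for an arm of cluster $k'$. So $e^{\Gamma_j(k,k')}$ is a supermartingale, and Ville's inequality gives (a).

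For an arm of cluster $k$, the mean is at least $(\frac12-2\eta)\|u\|^2$. For $j\ge N$ we have $h(k,k')\le j(\frac12-3\eta)\|u\|^2$. Thus
$$\Pr(\nu>j)\le\sum_{k'\ne k}\exp\big(-j\eta^2\|z(k)-z(k')\|^2/2\big).$$
Summing over $j\ge N\ge1$ gives (b). ∎

### C.2 Proof of Proposition 7

The cost is at most $\sum_i\varepsilon t/(2i^2)\le\varepsilon t$. For the analysis, imagine that all scales are run.

By Lemma 12, the probability that two draws with the same mean are ever separated is at most $\sum_i4^ie^{-x_i}/2=\varepsilon/2$. Outside this event, the classes at any successful scale are the true clusters, since there are only $K$ clusters.

Let $H$ be the number of draws from cluster $k$ at scale $i$. Its mean is $\lambda=2^in(k)/M$, and its variance is at most $\lambda$. If $H\ge q$ and $|H-\lambda|>\eta H$, then $|H-\lambda|>\eta\max(q,\lambda/2)$. This has probability at most
$$\min\Big\{\frac\lambda{\eta^2q^2},\ \frac4{\eta^2\lambda}\Big\}.$$
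Since $\lambda$ doubles with $i$, the sum over $i$ and $k$ is at most $8K/(\eta^2q)\le\varepsilon$. Outside these events, any returned estimate satisfies $|\hat n(k)-n(k)|\le2\eta n(k)+1\le3\eta n(k)$.

It remains to show that some scale succeeds. Let $i$ be the least index with $2^in_{\min}/M\ge2q$. Then $2^i\le CM/n_{\min}$, and both $i$ and $x_i$ are at most $C\log(M/n_{\min})$. So $t\ge CR$ ensures that $b_i\ge1$ and $b_i\Delta_{\min}^2/2>20\sqrt d\,x_i$.

Any noncentrality $\lambda>20\sqrt d\,x_i$ satisfies $\lambda-2\sqrt{(d+2\lambda)x_i}>2\sqrt{dx_i}+2x_i$. By Lemma 12, all pairs with different means are separated at this scale, except with probability $\varepsilon/2$. By Chebyshev's inequality, each cluster is drawn at least $q$ times, except with probability $2K/q\le\varepsilon$. The failure probabilities add up to at most $3\varepsilon$. ∎

### C.3 Proof of Proposition 8

We show that a call with parameter $\delta'$ gives a wrong output with probability at most $\delta'$. The total error probability is then at most $(1-\varepsilon)\delta+2\sum_r\delta_r\le\delta$.

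**Errors of Joint.** Condition on Step 1, and suppose that $\hat c\not\sim c$. The vector $(\sqrt{N_m}\bar X_m)_m$ is Gaussian with identity covariance. Apply Lemma 15 to the estimated instance with weights $N_m$. It shows that the mean of this vector is at distance at least $\rho+\sqrt{2\log(1/\delta')}$ from the center of the acceptance ball. That ball has radius $\rho$, so its probability is at most $\delta'$.

**Errors of Armwise.** Condition on the folds and on everything in Steps 1–3 except $Y''$. Give each arm an independent infinite stream of samples, to be read in Steps 4 and 6.

The projection $P_f$ has rank less than $K$ and is independent of $Y''$. By Lemma 12, with probability at least $1-\delta'/2$ every fold $f$ satisfies
$$\|z_f(k)-P_f\mu(c_{m_k})\|\le\rho'\quad\text{for all }k.\tag{12}$$
Let $\mathcal G_f$ be the event that (12) and the inequalities of Step 5 hold for fold $f$. On $\mathcal G_f$, the representatives have distinct means. We may therefore assume that they do, and name the clusters so that $c_{m_k}=k$.

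The triple $(P_f,z_f,\mathcal G_f)$ is independent of the streams in fold $f$, and on $\mathcal G_f$ the hypotheses of Proposition 6 hold. Consider an arm of cluster $k'$ in fold $f$. The probability that $\mathcal G_f$ holds and this arm is mislabeled is at most $\delta'/(6K\hat n(k'))$.

Mark the first $\min\{n(k'),2\hat n(k')+1\}\le3\hat n(k')$ arms of each cluster $k'$. We claim that a wrong output mislabels a marked arm. This is clear if all arms are marked. Otherwise some cluster $k'$ has $2\hat n(k')+1$ marked arms, and Step 7 forbids giving all of them the label $k'$. A union bound over the marked arms contributes at most $\delta'/2$.

**Termination.** Consider Joint$(t,\delta')$ with
$$t\ge\max\Big\{\frac M\varepsilon,\ \frac{\sigma^2M}{\varepsilon^3\Delta_{\min}^2}\Big\}.\tag{13}$$
With probability at least $1-\varepsilon$, every empirical mean in Step 1 has error at most $\sigma\sqrt{M/(\varepsilon t)}\le\varepsilon\Delta_{\min}$. All distances within clusters are then smaller than all distances between clusters. Hence $\hat c\sim c$ and, after relabeling, $\hat\Delta\ge(1-2\varepsilon)\Delta$. By (5),
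$$|w|\le\frac{D^*\big(\rho+\sqrt{2\log(1/\delta')}\big)^2}{2(1-2\varepsilon)^2}.\tag{14}$$

Suppose that $|w|\le t$, so that $\sum_mN_m\le2t$. With probability at least $1-\varepsilon$, we have $\sqrt{N_m}\|\bar X_m-\mu(c_m)\|\le\sigma$ for all $m$. The square root of the test statistic is then at most
$$\sigma\sqrt M+\sqrt{2t}\cdot\sigma\sqrt{M/(\varepsilon t)}\le\rho.$$
So the call gives an output after at most $|w|+3\varepsilon t$ pulls.

The budgets of PBC grow exponentially in $r$, while the bound (14) grows logarithmically. Thus every sufficiently late epoch stops with conditional probability at least $1-2\varepsilon$, and PBC terminates almost surely. ∎

### C.4 Proof of Theorem 9

Write $T=T_\delta$ and $T^{(r)}=T_{\delta_r}$. Call epoch $r$ *regular* if one of the following holds:

- it gives an output after at most $T^{(r)}+O(\varepsilon)t_r$ pulls; or
- $t_r<2T^{(r)}$, and it ends without output after $O(\varepsilon)t_r$ pulls.

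**Lemma 16.** Under $(\mathrm H_C)$ with $C$ large enough, there is a number $t_*$ with $2M<t_*\le CR+\varepsilon T$ such that every epoch with $t_r\ge t_*$ is regular with probability $1-O(\varepsilon)$.

*Proof.* Write $t=t_r$ and $\delta'=\delta_r\le\varepsilon/8$.

Suppose first that $\log(1/\delta)\ge\sigma^2M/\varepsilon^4$. Let $t_*$ be the right side of (13). By Lemma 2(d), $t_*\le M/\varepsilon+\varepsilon T$. Since $\rho^2\le4\varepsilon^3\log(1/\delta)$, inequality (14) and Proposition 3 give $|w|\le(1+O(\varepsilon))T^{(r)}$. The termination argument in Appendix C.3 now proves the lemma.

In the other case, the second alternative of $(\mathrm H_C)$ fails for large $C$, so $n_{\min}$ is large. The call to Joint costs at most $2\varepsilon t$, and it suffices to study Armwise.

Take $t_*=C_0R$ and assume that $n_{\min}\ge C_0$. Below, constants $C$ do not depend on $C_0$, and $o(1)$ tends to zero as $C_0\to\infty$ for fixed $K$ and $\varepsilon$. We ignore the cap of $2t$ pulls, since the final count shows that it is not reached. Each step discards an event of probability $O(\varepsilon)$. We begin by assuming the conclusion of Proposition 7.

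**Step 1 (The plan is nearly optimal).** Let $x=b\Delta(k,k')^2$. Then $x\ge C_0\sqrt d/C$, and Lemma 2(b) gives $b\Delta_{b\mathbf 1}(k,k')^2\ge x^2/(x+2d)$. Therefore
$$b^{-1/2}=o(1)\,\Delta_{b\mathbf 1}(k,k').\tag{15}$$
By Lemma 14 with $\kappa=K/\varepsilon$, we may assume that for all $k\ne k'$ and all $w\in[b,t]^K$,
$$|\hat\Delta_w(k,k')-\Delta_w(k,k')|\le2\eta\Delta_w(k,k'),\qquad\|P_0(\mu(k)-\mu(k'))\|\ge(1-2\eta)\Delta_{b\mathbf 1}(k,k').$$

Let $w^*$ attain $T^{(r)}$, and put $w^\circ=(1+\varepsilon)w^*+b\mathbf 1$. Replacing $n$ by $\hat n$ increases the right side of each constraint by a factor at most $(1+3\eta)^2\le(1-4\eta)(1+\varepsilon)$. So $w^\circ$ is feasible for the plan whenever $|w^\circ|\le t$. In particular, the plan is feasible if $t\ge2T^{(r)}$.

If the plan is infeasible, only $O(\varepsilon)t$ pulls have been made, and the epoch is regular. Otherwise its solution satisfies
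$$|w|\le\min\{t,|w^\circ|\}\le T^{(r)}+O(\varepsilon)t\tag{16}$$
and
$$\Delta_w(k,k')^2\ge2(1-4\eta)\frac{\hat n(k)}{w(k)}\log\frac{\hat n(k')}{\delta'}.\tag{17}$$
Since $w(k)\le t\le Cb$, inequality (17) implies
$$\frac{n(k)}{\Delta_w(k,k')^2}=o(1)\,t,\qquad\rho'=o(1)\,\Delta_w(k,k').\tag{18}$$

**Step 2 (The provisional labels are cheap and mostly right).** The matrix $Y'$ is independent of $P_0$. So we may assume that $\|P_0(Y'(k)-\mu(k))\|\le C/\sqrt b$ for all $k$. By (15), Proposition 6 applies. By Lemma 2(a),
$$\|z(k)-z(k')\|\ge\Delta_{b\mathbf 1}(k,k')/2\ge\Delta_w(k,k')/C.$$
Using $\log_+y\le y$ and (18), the expected cost of the provisional labels is at most
$$M+C\sum_{k\ne k'}\frac{n(k)+n(k')}{\Delta_w(k,k')^2}=o(1)\,t.$$
By Markov's inequality, we may assume that this cost is at most $\varepsilon t$.

The expected number of arms of cluster $j$ with provisional label $k\ne j$ is at most
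$$\eta\,n(j)\min\{1,\hat n(k)/\hat n(j)\}\le2\eta\min\{n(j),n(k)\}.$$
So we may assume that each of these numbers is at most $\zeta\min\{n(j),n(k)\}$, where $\zeta=2K^2\eta/\varepsilon=2\varepsilon^3/K^2$.

**Step 3 (The cross-fitted subspaces capture the effective gaps).** Condition on the provisional labels and the folds, and fix $f$. The column $Y_f(k)$ averages over at least $(1-\varepsilon)(1-K\zeta)n(k)-1\ge(1-2\varepsilon)\hat n(k)$ arms. Its sample size $w_f(k)$ is therefore at least $w(k)$. We can write
$$Y_f=\mathcal U\Pi+ZW_f^{-1/2},$$
where $\Pi_{jk}$ is the fraction of those arms that belong to cluster $j$.

The columns of $\Pi$ sum to $1$, and its off-diagonal entries are at most $2\zeta$. So $\|\Pi-I\|\le4K\zeta$, the matrix $\Pi$ maps $V$ onto $V$, and $\|\Pi^{-1}-I\|\le8K\zeta\le\varepsilon\sqrt{b/t}$. Since $w\in[b,t]^K$,
$$\|W_f^{-1/2}\Pi^{-1}a\|\le\|W^{-1/2}\Pi^{-1}a\|\le(1+\varepsilon)\|W^{-1/2}a\|.$$

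Apply Definition 1 to the matrix $\mathcal U\Pi$, the allocation $w_f$ and the vector $\Pi^{-1}(e_k-e_{k'})$. Testing with vectors $\Pi^{-1}a$ shows that this effective gap is at least $\Delta_w(k,k')/(1+\varepsilon)$. By Lemma 14(a), with probability at least $1-\varepsilon/F$,
$$\|P_f(\mu(k)-\mu(k'))\|\ge\frac{1-\eta}{1+\varepsilon}\,\Delta_w(k,k')-\frac C{\sqrt b}\quad\text{for all }k\ne k'.$$

Let $\mathcal G'_f$ be the event that (12) holds for fold $f$ and that
$$\|z_f(k)-z_f(k')\|\ge(1-2\varepsilon)\Delta_w(k,k')\quad\text{for all }k\ne k'.$$
By (15) and (18), all the events $\mathcal G'_f$ hold with probability at least $1-\varepsilon-\delta'/2$. On their intersection, the check in Step 5 of Armwise passes.

**Step 4 (The final labels need few new samples).** The final thresholds satisfy $h(k,k')\le(1+\varepsilon)\log(\hat n(k')/\delta')$. On $\mathcal G'_f$, inequality (17) gives
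$$\frac{2h(k,k')}{(1-6\eta)\|z_f(k)-z_f(k')\|^2}\le\frac{1+\varepsilon}{(1-6\eta)(1-4\eta)(1-2\varepsilon)^2}\cdot\frac{w(k)}{\hat n(k)}\le N(k).$$
Let $\nu_m$ be the number of samples read in the final test of arm $m$, and let $f(m)$ be its fold. The triple $(P_f,z_f,\mathcal G'_f)$ is independent of the streams in fold $f$. So Proposition 6(b) and (18) give
$$\mathbb E\sum_m\mathbf 1_{\mathcal G'_{f(m)}}\big(\nu_m-N(c_m)\big)_+\le C\sum_{k\ne k'}\frac{n(k)}{\Delta_w(k,k')^2}=o(1)\,t.$$
We may thus assume that $\sum_m(\nu_m-N(c_m))_+\le\varepsilon t$.

In Steps 4 and 6 of Armwise, an arm $m$ with provisional label $j$ is pulled $\max\{N(j),\nu_m\}$ times. At most $K\zeta n(j)$ arms wrongly carry the provisional label $j$. The total cost of these two steps is therefore at most
$$(1+K\zeta)\sum_kn(k)N(k)+\varepsilon t\le|w|+O(\varepsilon)t.$$

Since $n(k)\le2\hat n(k)$, every arm is marked in the sense of Appendix C.3. So all final labels are correct, except with probability $\delta'/2$, and Step 7 of Armwise gives an output. The whole call uses $|w|+O(\varepsilon)t<2t$ pulls. By (16), the epoch is regular. ∎

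*Proof of Theorem 9.* Fix the constants of Lemma 16. By enlarging the constant in $(\mathrm H_C)$, we may assume that $L$ exceeds any given function of $K$ and $\varepsilon$. Condition on not stopping in Step 0 of PBC.

Let $r_0$ be the first $r$ with $t_r\ge\max\{t_*,2T^{(r)}\}$. Since $t_*>2M$ we have $r_0\ge2$, and so
$$t_{r_0}\le2t_*+4T^{(r_0)}.$$
Lemma 2(c) gives $T^{(r_0+j)}\le(1+\varepsilon j)T^{(r_0)}$ for $j\ge0$. Hence $t_r\ge2T^{(r)}$ for all $r\ge r_0$. By Lemma 16, epoch $r_0+j$ is reached with probability at most $(O(\varepsilon))^j\le4^{-j}$.

Every epoch costs at most $4t_r$, so the epochs with $t_r<t_*$ cost at most $8t_*$ in total. Each later epoch, if reached, costs $O(\varepsilon)t_r$ in expectation, apart from one charge of $T^{(r)}$ in the epoch that stops. Therefore the conditional expected cost is at most
$$8t_*+O(\varepsilon)\,t_{r_0}\Big(2+\sum_{j\ge1}2^{-j}\Big)+T^{(r_0)}\Big(1+\varepsilon\sum_{j\ge1}j4^{-j}\Big)\le(1+O(\varepsilon))T^{(r_0)}+CR.$$

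By Lemma 2(c), $T^{(r)}\le\big(1+\log(4r^2/\varepsilon)/L\big)T$. This first gives $r_0\le C\log(16+(T+R)/M)$, and then
$$T^{(r_0)}\le\Big(1+\frac{C+2\ell}L\Big)T\le\Big(1+\varepsilon+\frac{2\ell}L\Big)T.$$
Finally, PBC passes Step 0 with probability $1-(1-\varepsilon)\delta\le(1+\varepsilon)(1-\delta)$. Multiplying the bounds proves the theorem. ∎
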